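# A Direct Coupling Observer with O(n log n) Levels Imitates n Measurements of a Finite Level Quantum Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct coupling quantum observer is a closed system, yet its action on a plant resembles a measurement. This paper determines how large the observer must be for the resemblance to survive $n$ successive connections without a reset. The plant has a fixed dimension $d\ge4$, which includes all of the experimenter's quantum memory. Classical memory, feedback and knowledge of the observer are unrestricted. For a fixed error below $1/2$, a pure initial state, and a Hamiltonian which may change between connections, the least number of observer levels is of order $n\log n$. A mixed initial state cannot reduce this below order $n/\log n$. One fixed Hamiltonian on $O(n\log^2n)$ levels suffices for most long connection times. In contrast, an observer which acts as classical noise needs exponentially many levels. An application to an oscillator plant under a mean energy constraint is also given.

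## I. Introduction

Direct coupling quantum observers were introduced in [1] and have since been developed for qubit plants, oscillatory plants and mean square performance criteria; see [2]–[4]. In these papers, the plant and the observer interact through a Hamiltonian and together form a closed system without noise. A remark in [1] points out that such an observer nevertheless acts much like a measuring device. When it is connected to the position of the plant, the position is preserved and the momentum acquires a value described there as "essentially random". When it is next connected to the momentum, the position is lost in turn.

The usual model of $n$ measurements consumes $n$ fresh probes. The observer of [1] is a single system which is never reset, so whatever it has taken from the plant may later come back. This raises the question of how large a closed observer must be if no experiment on the plant is to distinguish $n$ connections from $n$ true measurements.

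If the experimenter has unlimited quantum memory, the number of levels must be exponential in $n$; see [5], and see [6] for the exact rates for general channels. The paper [7] proves that typical closed dynamics are nearly Markovian over $n$ steps, again for an exponentially large environment, and notes that restricted probes should detect less. The paper [8] studies approximate decoherence and recoherence of histories in isolated systems, and [9] studies process discrimination with bounded coherent memory.

The closest positive result known to us is [10], where measurements are replaced by pseudorandom phase flips. For a fixed plant and error, that explicit construction uses $O(\log^2n)$ random bits. It requires the classical memory of the experimenter to be bounded as well as the quantum memory.

In this paper, only the quantum memory is bounded. The experimenter knows the observer completely, keeps an unlimited classical record, and applies arbitrary measurements and feedback. For a fixed plant dimension $d\ge4$ and a fixed error $0<\epsilon<1/2$, we prove the following.

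- If the initial state is pure and the Hamiltonian may change between connections, the least number of levels is $\Theta(n\log n)$.
- For every initial state, $\Omega(n/\log n)$ levels are needed. The least number of qubits is therefore $\log_2n+O(\log\log n)$.
- One fixed Hamiltonian on $O(n\log^2n)$ levels works for most long connection times, even when these times are known. This gives a precise sense to the randomness described in [1].
- If the unitaries applied to the observer all commute, as they do for phase flips controlled by a classical seed, exponentially many levels are needed.

We then return to the oscillator plant of [1], with one auxiliary mode and mean energy $O(n)$. There, $O(\log n)$ qubits reproduce the back-action of $n$ finite accuracy measurements to any fixed error. A linear observer with error at most $0.33$ needs at least $n/2$ modes.

The constructions are probabilistic. They use concentration of measure and finite nets, as in quantum data hiding [11]. The main step is an entropy inequality which shows that the errors of successive connections add in squares. It reduces all feedback strategies to a condition on single sequences of operations.

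## II. Finite Level Quantum Systems

This section collects the facts that will be needed; see also [12]. The distance between two states is $\operatorname{dist}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Their relative entropy is $S(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$. Neither quantity increases under a quantum channel, and Pinsker's inequality states that $S\ge2\operatorname{dist}^2$.

The plant has Hilbert space $\mathbb C^d$. We fix $2\le m\le d$ and distinct real numbers $\lambda_1,\dots,\lambda_m$. A *plant variable* is an operator $z_p=\sum_{j=1}^m\lambda_jP_j$, where the $P_j$ are orthogonal projections, possibly zero, which sum to $I$. Measuring $z_p$ and discarding the result applies the channel

$$\Delta(\rho)=\sum_jP_j\rho P_j. \tag{1}$$

Suppose that $\sigma=\Delta(\sigma)$ and that $S(\Delta(\rho)\|\sigma)$ is finite. The support of $\rho$ lies in that of $\Delta(\rho)$, and both $\ln\sigma$ and $\ln\Delta(\rho)$ commute with every $P_j$. Hence

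$$S(\rho\|\sigma)=S(\rho\|\Delta(\rho))+S(\Delta(\rho)\|\sigma). \tag{2}$$

We will also use the following implication, valid for any two states:

$$(1-b)\sigma\le\rho\le(1+b)\sigma\quad\Longrightarrow\quad S(\rho\|\sigma)\le b^2. \tag{3}$$

To prove it, restrict to the support of $\sigma$ and write $\rho=\sigma^{1/2}(I+B)\sigma^{1/2}$ with $\|B\|\le b$. Expanding $S$ in eigenbases of $\rho$ and $\sigma$ and using $\ln x\le x-1$ gives $S(\rho\|\sigma)\le\operatorname{tr}(\rho^2\sigma^{-1})-1=\operatorname{tr}(\sigma B^2)\le b^2$.

By comparison of volumes, an $\eta$-separated subset of the unit sphere of $\mathbb R^N$ has at most $(1+2/\eta)^N$ points. The sphere therefore has an $\eta$-net of at most this size. The norm of a symmetric or Hermitian form is at most twice its largest absolute value on a $1/4$-net.

**Theorem 1 ([13]).** *Let $u_1,\dots,u_m$ be independent and uniformly distributed on the unit sphere of $\mathbb R^N$, where $N\ge4$. If $f$ is 1-Lipschitz for the Euclidean norm of $\mathbb R^{mN}$, then $\Pr(|f(u)-\mathbb Ef(u)|>s)\le2e^{-Ns^2/4}$ for all $s>0$.*

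This is the concentration inequality for a manifold with Ricci curvature at least $N-2$.

For a real matrix $W$, let $\delta_k(W)$ be the maximum of $|\|Wx\|^2-1|$ over unit vectors with at most $k$ nonzero entries.

**Theorem 2 ([14, Theorem 3.1]).** *Let $0<s<1$ and $\eta>0$, and fix $p$ real vectors. Suppose that $k\ge40\ln(4p/\eta)$ and $\delta_k(W)\le s/4$. Let $\Sigma$ be a diagonal matrix of independent uniform signs. Then, with probability at least $1-\eta$, each of the $p$ vectors satisfies $|\|W\Sigma x\|^2-\|x\|^2|\le s\|x\|^2$.*

## III. Direct Coupling Observers which Imitate Measurement

An *observer with $D$ levels* has Hilbert space $\mathbb C^D$ and an initial state $\omega$ which is uncorrelated with the plant. It is connected to the plant at stages $t=1,\dots,n$. As in [1], the plant has no Hamiltonian of its own during a connection, and the coupling involves the plant only through $z_p$. The Hamiltonian at stage $t$ is thus $\sum_jP_j\otimes H_{t,j}$. A connection of duration $T_t$ applies the unitary

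$$U_t=\sum_jP_j\otimes V_{t,j},\qquad V_{t,j}=e^{-iT_tH_{t,j}}. \tag{4}$$

For $m=2$, the Hamiltonian has the bilinear form $I\otimes H_o+z_p\otimes B$. All of the $V_{t,j}$ are fixed in advance. The observer is never reset, and no part of it is discarded.

An *experiment of dimension $d$* starts with the plant in the first basis vector and an empty classical record. At each stage, it carries out three steps.

1. It applies an instrument to the plant. This is a finite family of $d\times d$ matrices $K_a$ with $\sum_aK_a^\dagger K_a=I$. The outcome $a$ is appended to the record.
2. It selects a plant variable.
3. It connects the observer to that variable.

The instrument and the variable may depend arbitrarily on the record. The *output* $\rho_n$ is the final joint state of the record and the plant. The *ideal output* $\sigma_n$ is obtained by using the measurement (1) in step 3.

Step 1 covers state preparation, plant dynamics, resets and temporary auxiliary systems. Instruments with several Kraus operators per outcome arise by ignoring part of the record. The only restriction is that everything quantum which is held during a connection counts towards $d$.

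**Definition 1.** An observer is *$(n,d,\epsilon)$-faithful* if $\operatorname{dist}(\rho_n,\sigma_n)\le\epsilon$ for every experiment of dimension $d$ with $n$ stages.

The experiment may depend on the observer. The ideal output is itself produced by an observer with a pure initial state. This *ideal observer* has $n$ registers $\mathbb C^m$, and $V_{t,j}$ shifts register $t$ cyclically by $j$.

**Remark 1.** An observer with integer connection times can be made to display the value of $z_p$, at the cost of a factor $m$ in size. Attach a pointer $\mathbb C^m$ in the state $|1\rangle$, with Hamiltonian $\pi\sum_jP_j\otimes(I-X_j)$, where $X_j$ is the permutation matrix exchanging $1$ and $j$. At half-integer times the pointer shows $j$ exactly, and at integer times its evolution is the identity. Reading it at a half-integer time applies the instrument $(P_j)$, which commutes with (4) and can be included in step 1. Thus Definition 1 also covers experiments in which any adaptively chosen set of results is read.

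**Remark 2.** Some bound on $d$ is needed if the observer is to be small; compare [5], [6]. Suppose that $n$ qubits are prepared in $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, observed in turn in the standard basis, and retained. The ideal output is maximally mixed, while the actual output has rank at most $D^2$. Hence $D^2\ge(1-\epsilon)2^n$.

Dissipation is expensive even for one qubit, by the entropy argument of [15]. Suppose that a closed device resets $n$ successive maximally mixed qubits, each with error at most $\epsilon<1/2$. By subadditivity, its entropy rises each time by at least $\ln2-h_2(\epsilon)$, where $h_2$ is the binary entropy in nats. It therefore needs exponentially many levels.

## IV. Constructing a Faithful Direct Coupling Observer

In this section, $0<\epsilon<1$ and the observer starts in a fixed unit vector $\varphi$.

### A. Accumulation of errors

Let $\rho_t$ and $\sigma_t$ be the actual and ideal states of the record and the plant after stage $t$. Let $\Delta_t$ apply (1) for the variable selected by the record, and let $\Lambda_t$ be the instrument of stage $t$ followed by $\Delta_t$. Then $\sigma_t=\Lambda_t(\sigma_{t-1})$.

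The unitary (4) does not change the diagonal blocks of the reduced plant state. Therefore $\Delta_t(\rho_t)=\Lambda_t(\rho_{t-1})$, whatever the correlations with the observer may be. Now (2) and monotonicity give

$$S(\rho_t\|\sigma_t)\le S(\rho_{t-1}\|\sigma_{t-1})+S(\rho_t\|\Delta_t(\rho_t)). \tag{5}$$

All terms are finite by induction, since $\rho_0=\sigma_0$.

Conditional on the record, the plant and the observer are in a pure state $\Psi$ just before the connection. Define

$$\mathcal X_j=\{(v^\dagger P_j\otimes I)\Psi:\ v\in\mathbb C^d\}\subset\mathbb C^D.$$

Since $\dim\mathcal X_j\le\operatorname{rank}P_j$, the dimensions of these subspaces sum to at most $d$. Put

$$b_t=\max\Big\{\Big|\big\|\textstyle\sum_jV_{t,j}a_j\big\|^2-1\Big|:\ a_j\in\mathcal X_j,\ \sum_j\|a_j\|^2=1\Big\}. \tag{6}$$

This number is unchanged when $\Psi$ is rescaled, and it vanishes when $P_1=I$. We set $b_t=0$ when $\Psi=0$.

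Let $\rho$ be the conditional plant state after the connection. For $v\in\mathbb C^d$ and $a_j=(v^\dagger P_j\otimes I)\Psi$, we have

$$v^\dagger\rho v=\Big\|\sum_jV_{t,j}a_j\Big\|^2,\qquad v^\dagger\Delta(\rho)v=\sum_j\|a_j\|^2.$$

Thus $(1-b_t)\Delta(\rho)\le\rho\le(1+b_t)\Delta(\rho)$, and (3) gives $S(\rho\|\Delta(\rho))\le b_t^2$. The last term of (5) is the average of this relative entropy over records. Summing (5) therefore yields

$$2\operatorname{dist}(\rho_n,\sigma_n)^2\le S(\rho_n\|\sigma_n)\le\mathbb E_{\rm record}\sum_{t=1}^nb_t^2. \tag{7}$$

### B. Reduction to finitely many operations

We next round the operations of an experiment to a fixed finite set. By absorbing changes of basis into the instruments, we may assume that all projections are diagonal. This changes both outputs by the same record dependent unitary. There are $m^d$ diagonal variables.

Put $\beta=\epsilon^2/(64n)$. Let $\mathcal N$ be a $\beta/\sqrt d$-net of the unit sphere of $\mathbb C^{d\times d}$ in the Frobenius norm. Let $\mathcal A$ be the set of pairs consisting of an element of $\mathcal N$ and a diagonal variable. We may take

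$$|\mathcal A|\le m^d(3\sqrt d/\beta)^{2d^2}. \tag{8}$$

Consider an instrument, written as the isometry $\mathbf K=\sum_a|a\rangle\otimes K_a$. Replace each nonzero $K_a$ by $\|K_a\|_FF_a$, where $F_a\in\mathcal N$ is nearest to $K_a/\|K_a\|_F$. Since $\sum_a\|K_a\|_F^2=d$, the resulting operator $\tilde{\mathbf K}$ satisfies $\|\tilde{\mathbf K}-\mathbf K\|\le\beta$. Hence $\mathbf K'=\tilde{\mathbf K}/(1+\beta)$ is a contraction, and $\|\mathbf K'-\mathbf K\|\le2\beta$.

Complete $\mathbf K'$ to an instrument by adding an outcome "abort" with Kraus operator $(I-\mathbf K'^\dagger\mathbf K')^{1/2}$. After an abort, use only identity instruments and the variable with $P_1=I$. Treating every instrument in this way defines the *rounded experiment*.

Take any observer with a pure initial state, and keep the record in a quantum register until the end. Let $\Phi$ and $\Phi'$ be the final unit vectors of the original and rounded experiments. By telescoping, the component of $\Phi'$ with no abort is within $2n\beta$ of $\Phi$. The remaining component is orthogonal to $\Phi$. Therefore $|\langle\Phi,\Phi'\rangle|\ge1-2n\beta$, and the two outputs are within distance $\sqrt{4n\beta}=\epsilon/4$. This estimate applies to the ideal observer as well.

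Each word $w\in\mathcal A^n$ determines a sequence of unnormalized vectors. We start from the initial product vector and, at stage $t$, apply the matrix specified by $w_t$ and then (4) for the variable specified by $w_t$. Let $b_t(w)$ be the corresponding number (6).

Until it aborts, every record of a rounded experiment follows one of these sequences up to scalar factors. From an abort onwards, $b_t=0$. Consequently, if

$$\sum_{t=1}^nb_t(w)^2\le\epsilon^2/2\qquad\text{for all }w\in\mathcal A^n, \tag{9}$$

then (7) bounds the error of every rounded experiment by $\epsilon/2$. Adding the two rounding errors shows that (9) implies $(n,d,\epsilon)$-faithfulness.

### C. Choosing the observer at random

Suppose that the tuples $(V_{t,1},\dots,V_{t,m})$ are independent for different $t$. Suppose also that, for some $\gamma>0$,

$$\Pr\Big(\Big|\big\|\textstyle\sum_jV_{t,j}a_j\big\|^2-1\Big|>s\Big)\le9e^{-\gamma s^2} \tag{10}$$

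whenever $0<s<1$ and $\sum_j\|a_j\|^2=1$.

Fix a word $w$ and condition on the unitaries of the stages before $t$. The subspaces $\mathcal X_j$ are then fixed. The unit sphere of $\bigoplus_j\mathcal X_j$ has a $1/4$-net with at most $9^{2d}$ points. Hence $\hat b_t=\min(b_t(w),1)$ satisfies

$$\Pr(\hat b_t>s\mid\text{past})\le9^{2d+1}e^{-\gamma s^2/4}\qquad(s>0).$$

It follows that $Y=\gamma\hat b_t^2/4-(2d+1)\ln9$ has conditional tail at most $e^{-y}$ for $y\ge0$. Thus $\mathbb E(e^{Y/2}\mid\text{past})\le2$, which is

$$\mathbb E\big(e^{\gamma\hat b_t^2/8}\mid\text{past}\big)\le6\cdot9^d.$$

Iterating this bound and applying Markov's inequality gives

$$\Pr\Big(\sum_t\hat b_t^2>\epsilon^2/2\Big)\le(6\cdot9^d)^ne^{-\gamma\epsilon^2/16}.$$

Outside this event, every $\hat b_t$ is less than one and so equals $b_t(w)$. We now sum over all words. Condition (9) holds with probability at least $1-e^{-n}$ as soon as $\gamma\ge16n\epsilon^{-2}\ln(6e\,9^d|\mathcal A|)$. By (8) and $m\le d$, it is enough that

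$$\gamma\ge C_0\,\frac{nd^2}{\epsilon^2}\ln\frac{nd}{\epsilon}, \tag{11}$$

where $C_0$ is an absolute constant.

### D. Hamiltonians which change between connections

Let $u_j$ be as in Theorem 1, and let $\alpha_j$ be real numbers with $\sum_j\alpha_j^2=1$. The function $f=\|\sum_j\alpha_ju_j\|$ is 1-Lipschitz and satisfies $\mathbb Ef^2=1$. Integrating the tail bound gives $\operatorname{Var}f\le8/N$, so $0\le1-\mathbb Ef\le8/N$.

For $0<s\le1$, the event $|f^2-1|>s$ implies $|f-1|>s/3$. If $Ns\ge48$, it therefore implies $|f-\mathbb Ef|>s/6$. Hence

$$\Pr(|f^2-1|>s)\le2e^{-Ns^2/144}. \tag{12}$$

If $Ns<48$, the right side exceeds one and (12) still holds.

Now take the $V_{t,j}$ to be independent Haar distributed unitaries. Then $V_{t,j}a_j=\|a_j\|u_j$ with $N=2D$, so (10) holds with $\gamma=D/72$. Every unitary has the form $e^{-iH}$ with $\|H\|\le\pi$, so all connections may have unit duration.

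### E. One fixed Hamiltonian

Let $O_1,\dots,O_m$ be independent Haar distributed real orthogonal $D\times D$ matrices, where $D\ge4$. Put

$$W=[O_1\ \cdots\ O_m],\qquad \chi=1152\,\ln(9mD)/D.$$

We use the net argument of [16]. For $1\le k\le1/\chi$, apply (12) with $N=D$ to a $1/4$-net on each set of $k$ coordinates. This gives

$$\Pr\big(\delta_k(W)>\sqrt{k\chi}\big)\le2(9mD)^ke^{-Dk\chi/576}=2(9mD)^{-k}.$$

These probabilities sum to less than one. We can therefore fix the $O_j$ so that $\delta_k(W)\le\sqrt{k\chi}$ for all such $k$.

Consider first $V_j=O_jZ_jO_j^T$, where the $Z_j$ are diagonal matrices of independent uniform phases. Then $\sum_jV_ja_j=WZx$, where $Z=\operatorname{diag}(Z_1,\dots,Z_m)$ and $x=(O_j^Ta_j)_j$ is a unit vector. Multiplying $Z$ by an independent sign matrix $\Sigma$ does not change its distribution.

Condition on $Z$, and let $k$ be the largest even integer not exceeding $s^2/(16\chi)$. Apply Theorem 2 to the real and imaginary parts of $Zx$. The probability in (10) is then at most

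$$8e^{-k/40}\le9e^{-s^2/(640\chi)},$$

where the bound is trivial if $k=0$. So (10) holds with $\gamma=1/(640\chi)$.

Now choose real numbers $\nu_{j,l}$ which, together with $2\pi$, are linearly independent over the rationals. Define

$$H_j=O_j\operatorname{diag}(\nu_{j,1},\dots,\nu_{j,D})O_j^T.$$

Let $T_1,\dots,T_n$ be independent and uniform on $\{1,\dots,T\}$. By Weyl's equidistribution theorem, the phases $e^{-iT_t\nu_{j,l}}$ converge in distribution to independent uniform phases as $T\to\infty$.

Changing each $V_{t,j}$ by at most $s$ in norm changes every output by at most $ns$ in distance. The phases for which the worst case error is less than $\epsilon$ therefore form an open set. If (11) holds with $\epsilon/2$ in place of $\epsilon$, this set has measure at least $1-e^{-n}$. Since the set is open, the lower limit of its probability as $T\to\infty$ is also at least $1-e^{-n}$. The two constructions prove the following result.

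**Theorem 3.** *There is an absolute constant $C$ with the following properties. Let $2\le m\le d$, $n\ge1$ and $0<\epsilon<1$, and put*

$$D_0=C\,\frac{nd^2}{\epsilon^2}\ln\frac{nd}{\epsilon}.$$

*(a) For every $D\ge D_0$, there is an $(n,d,\epsilon)$-faithful observer with $D$ levels, a pure initial state, unit connection times and $\|H_{t,j}\|\le\pi$.*

*(b) If $D/\ln(9mD)\ge D_0$, there are fixed Hamiltonians $H_1,\dots,H_m$ on $\mathbb C^D$ with the following property. For each pure initial state, the proportion of schedules $(T_1,\dots,T_n)\in\{1,\dots,T\}^n$ for which the observer is $(n,d,\epsilon)$-faithful has lower limit at least $1-e^{-n}$ as $T\to\infty$.*

**Remark 3.** Randomness is used only to find the observer. Its initial state, Hamiltonians and schedule can then be published, and it evolves deterministically. It can store at most $\log_2D$ bits, far fewer than the $n$ results contain. For a plant of bounded dimension, then, the effect of measurement can be reproduced without a lasting record of the results.

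If both the Hamiltonian and the connection time must be the same at every stage, an $n$-level counter can be included in the observer of part (a). One takes $V_j=\sum_t|t+1\bmod n\rangle\langle t|\otimes V_{t,j}$. For fixed $d$ and $\epsilon$, this uses $O(n^2\log n)$ levels.

## V. Lower Bounds on the Size of a Faithful Observer

We now consider an arbitrary $(n,d,\epsilon)$-faithful observer with $d\ge4$. The experiments in this section use two qubits, called the probe and the control. The observer is always connected to the standard basis variable of the probe, whose values we label $0$ and $1$.

### A. Pure initial states

For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, start the probe in $|0\rangle$. Before connection $t$, apply the Hadamard gate followed by $\operatorname{diag}(1,e^{i\theta_t})$. Let $\Psi_\theta\in\mathbb C^2\otimes\mathbb C^D$ be the final unit vector.

For the ideal observer, the final vector is $2^{-n/2}\sum_x\pm e^{i\theta\cdot x}|x_n\rangle|x\rangle$. The sum is over $x\in\{0,1\}^n$, and the signs do not depend on $\theta$. The ideal inner products are thus

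$$c(\theta,\theta')=\prod_{t=1}^n\frac{1+e^{i(\theta'_t-\theta_t)}}2.$$

Prepare the control in $|+\rangle$ and let it select between $\theta$ and $\theta'$. Its actual and ideal final states are at distance $\frac12|\langle\Psi_\theta,\Psi_{\theta'}\rangle-c(\theta,\theta')|$. Faithfulness therefore requires

$$|\langle\Psi_\theta,\Psi_{\theta'}\rangle|\le|c(\theta,\theta')|+2\epsilon. \tag{13}$$

Let $0<\delta<1$. The mean of $\cos^{2n}$ over a period is $4^{-n}\binom{2n}{n}\le(\pi n)^{-1/2}$. Markov's inequality applied to $|c|^{2n}$ shows that each set $\{\theta':|c(\theta,\theta')|>\delta\}$ has normalized volume at most $(\pi\delta^4n)^{-n/2}$. A greedy selection consequently produces

$$J\ge(\pi\delta^4n)^{n/2} \tag{14}$$

points whose pairwise values of $|c|$ are at most $\delta$.

For $\epsilon<1/2$, take $\delta=\frac12-\epsilon$. By (13), the corresponding vectors $\Psi_\theta$ are $\sqrt{2\delta}$-separated in the unit sphere of $\mathbb R^{4D}$. Hence $J\le(1+\sqrt{2/\delta})^{4D}$, and

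$$D\ge\frac{n\ln(\pi\delta^4n)}{8\ln(1+\sqrt{2/\delta})}. \tag{15}$$

For small errors we can use a theorem of Alon [17]. It states that a real $J\times J$ matrix with unit diagonal, whose other entries have modulus at most $s\in[J^{-1/2},1/4)$, has rank at least $c_1\ln J/(s^2\ln(1/s))$. Here $c_1>0$ is an absolute constant.

Suppose that $\epsilon\le1/16$ and $n\ge\epsilon^{-8}$, and take $\delta=\epsilon$. Then (14) gives $J\ge n^{n/4}$. The real Gram matrix of the $\Psi_\theta$ has rank at most $4D$, and Alon's theorem applies with $s=3\epsilon$. For an absolute constant $c_2>0$, we obtain

$$D\ge c_2\,\frac{n\ln n}{\epsilon^2\ln(1/\epsilon)}. \tag{16}$$

### B. Arbitrary initial states

A mixed state could conceal randomness in the observer. We show that feedback can extract it. The purity of a conditional state is used in a similar way in [18], [19].

Divide the stages into $K=\lfloor n/\ell\rfloor$ blocks of length $\ell=\lceil\log_2(2D)\rceil$. We may assume that $K\ge1$. At the start of a block, let $\tau$ be the conditional state of the observer, scaled so that $L=\operatorname{tr}\tau$ is the ratio of the actual to the ideal probability of the record. Initially, $\tau=\omega$.

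For $x\in\{0,1\}^\ell$, let $V_x$ be the ordered product of the unitaries selected by $x$ in this block, and put $\tau_x=V_x\tau V_x^\dagger$. The Cauchy–Schwarz inequality gives

$$\sum_{x,y}\operatorname{tr}(\tau_x\tau_y)=\operatorname{tr}\Big[\Big(\sum_x\tau_x\Big)^2\Big]\ge\frac{4^\ell L^2}{D}.$$

The terms with $x=y$ contribute at most $2^\ell L^2$. Since $2^\ell\ge2D$, there are strings $x\ne y$ with

$$\operatorname{tr}(\tau_x\tau_y)\ge L^2/(2D). \tag{17}$$

The experiment chooses such a pair and prepares the control in $|+\rangle$. Controlled flips make the probe follow $x$ when the control is $0$ and $y$ when it is $1$. After the block, they return the probe to $|0\rangle$. The control is then measured with the four effects $\frac12|e_u\rangle\langle e_u|$, where $u\in\{1,i,-1,-i\}$ and $e_u=(|0\rangle+\bar u|1\rangle)/\sqrt2$.

Because $x\ne y$, the ideal outcome is uniformly distributed, independently of the past. In the actual experiment, the scaled state becomes

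$$\tau^u=\tfrac12(V_x+uV_y)\,\tau\,(V_x+uV_y)^\dagger. \tag{18}$$

In particular, $\operatorname{tr}\tau^u\le2L$. Expanding the square, averaging over $u$ and using (17), we find

$$\frac14\sum_u\operatorname{tr}[(\tau^u)^2]=\operatorname{tr}(\tau^2)+\frac12\operatorname{tr}(\tau_x\tau_y)\ge\operatorname{tr}(\tau^2)+\frac{L^2}{4D}. \tag{19}$$

In the rest of this section, probabilities refer to the ideal distribution of the record. Let $L_k$ be the likelihood ratio after $k$ blocks, and put $a=(1-\epsilon)/3$. Let $\kappa$ be the first $k$ for which $L_k\notin[a,1/a]$, or $K$ if there is none.

At this stopping time, $\operatorname{tr}(\tau^2)\le L_\kappa^2\le4/a^2$. Each block up to that time increases the expected value of $\operatorname{tr}(\tau^2)$ by at least $a^2/(4D)$, by (19). Hence $\mathbb E\kappa\le16D/a^4$.

The actual and ideal stopped records have total variation distance $1-\mathbb E\min(1,L_\kappa)$. Also, $\Pr(L_\kappa>1/a)\le a$ because $\mathbb EL_\kappa=1$. Faithfulness now gives

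$$3a\le\mathbb E\min(1,L_\kappa)\le a+a+\Pr(\kappa=K)\le2a+\frac{16D}{a^4K}.$$

Therefore

$$\Big\lfloor\frac{n}{\lceil\log_2(2D)\rceil}\Big\rfloor\le\frac{3888\,D}{(1-\epsilon)^5}. \tag{20}$$

### C. Observers which act as classical noise

Suppose that all of the $V_{t,j}$ commute. Use the preceding experiment with blocks of length one, $x=0$, $y=1$, and no stopping. In a common eigenbasis, (18) gives

$$L_n=\sum_{l=1}^D\omega_{ll}\prod_{t=1}^n\big(1+\operatorname{Re}(u_te^{i\theta_{t,l}})\big)$$

for some real numbers $\theta_{t,l}$. For $|s|\le1$ we have $\sqrt{1+s}+\sqrt{1-s}\le2-s^2/4$. The square root of each factor therefore has mean at most $15/16$. It follows that

$$1-\epsilon\le\mathbb E\min(1,L_n)\le\mathbb E\sqrt{L_n}\le\sum_l\sqrt{\omega_{ll}}\,\Big(\frac{15}{16}\Big)^n\le\sqrt D\,\Big(\frac{15}{16}\Big)^n. \tag{21}$$

Combining (15), (20) and (21) with Theorem 3 gives our main result.

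**Theorem 4.** *Fix $d\ge4$, $2\le m\le d$ and $0<\epsilon<1/2$. Consider $(n,d,\epsilon)$-faithful observers of the form (4) as $n\to\infty$.*

*(a) Among observers with a pure initial state, the least number of levels is $\Theta(n\log n)$.*

*(b) With any initial state, $\Omega(n/\log n)$ levels are necessary. The least number of qubits is thus $\log_2n+O(\log\log n)$, whether or not mixed states are allowed.*

*(c) If the unitaries $V_{t,j}$ all commute, then $D\ge(1-\epsilon)^2(16/15)^{2n}$.*

**Remark 4.** The experiment leading to (15) applies only unitary operations to two qubits. So unrestricted measurement and feedback do not change the order of growth in part (a). For $\epsilon\le1/16$ and $n\ge\epsilon^{-8}$, inequality (16) also shows that the dependence on $\epsilon$ in Theorem 3(a) is optimal up to a factor $\ln(1/\epsilon)$.

## VI. Observers for a One Mode Plant

We finally consider the plant of [1], a single mode with $[q,p]=2i$. The experimenter may hold auxiliary modes, making $\mu$ modes in all, with total photon number $\hat N$. At each stage, the experiment applies an instrument to these modes and selects $z_p\in\{q,p\}$.

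The ideal operation is now a finite accuracy measurement of $z_p$ by a fresh vacuum probe, with the result discarded:

$$\mathcal G_{z_p}(\rho)=\mathbb E\,e^{i\xi z_p}\rho\,e^{-i\xi z_p}, \tag{22}$$

where $\xi$ is a standard normal variable. An experiment has *energy at most $\mathcal E$* if, in its ideal run, the mean of $\hat N$ just before each measurement is at most $\mathcal E$. We take $\mathcal E\ge1$.

### A. Linear observers

A linear observer as constructed in [1] has $n_o$ canonical variables $x_o$ and Hamiltonian $\frac12x_o^TR_ox_o+z_p\alpha^Tx_o$. We allow any piecewise constant $R_o$ and $\alpha$, and any initial state. Our experiment selects $z_p=q$ at every stage.

Replace $z_p$ at stage $t$ by a real number $\zeta_t$. In the interaction picture, the Hamiltonian is $\zeta_t$ times a linear form in $x_o$, and the commutators of such forms are scalars. The $n$ stages therefore apply the unitary

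$$G\,e^{if(\zeta_1,\dots,\zeta_n)}\exp\Big(i\sum_t\zeta_tg_t^Tx_o\Big). \tag{23}$$

Here $G$ is a fixed unitary on the observer, $f$ is a real quadratic form and $g_t\in\mathbb R^{n_o}$. If $n>n_o$, there is a unit vector $c\in\mathbb R^n$ with $\sum_tc_tg_t=0$.

Start the plant and one auxiliary mode $(q',p')$ in the vacuum. Conjugate stage $t$ by the canonical transformation $q\mapsto q+c_tq'$, $p'\mapsto p'-c_tp$, so that $\zeta_t=q+c_tq'$. At the end, apply $e^{-if(\zeta_1,\dots,\zeta_n)}$ to the two modes. By (23), the overall evolution does not involve the auxiliary mode, which is left exactly in the vacuum.

In the ideal run, the auxiliary mode ends in $\mathcal G_{q'}(\rho')$ for some state $\rho'$, because $\sum_tc_t\xi_t$ is standard normal. Its vacuum probability is at most

$$\|\mathcal G_{q'}(|0\rangle\langle0|)\|_F=\big(\mathbb Ee^{-(\xi_1-\xi_2)^2}\big)^{1/2}=5^{-1/4}<0.67.$$

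Just before any ideal measurement, the four quadratures have zero means and variances at most $2$, $4n-3$, $1$ and $8n+4$. The sum of their squares is $4\hat N+4$, so this experiment has energy at most $3n$.

### B. A finite level observer

Put $\delta=\epsilon^2/(24n)$ and $r=\lceil n^2\mathcal E/\delta^2\rceil$. Let $Q$ be the projection onto $\hat N\le r$, and let $k$ be the least even integer with $k\ge9n^2(4r+2)/\delta^2$.

Divide the real line into $k$ intervals of equal standard normal probability. Let $s_l$ be the endpoint of interval $l$ nearest to zero, and let $\xi'=s_l$ when $\xi$ lies in that interval. By Chebyshev's inequality, all finite endpoints have modulus at most $\sqrt{k/2}$. The bounded intervals thus contribute at most $\sqrt{2/k}$ to $\mathbb E|\xi-\xi'|$. By the Cauchy–Schwarz inequality, so do the two unbounded intervals together. Hence

$$\mathbb E|\xi-\xi'|\le3/\sqrt k. \tag{24}$$

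The observer consists of a register $\mathbb C^k$, initially in a basis state, and a core. The core is a $(2n,d,\delta)$-faithful observer from Theorem 3(a), with $m=k$ and $d=k\operatorname{rank}Q\le k(r+1)^\mu$.

At each stage, the core is connected first to the standard basis variable of the register and then to its Fourier basis variable. The register is then directly coupled to the plant by $e^{iz_p\otimes\Xi}$, where $\Xi=\operatorname{diag}(s_1,\dots,s_k)$. If the core were ideal, the two measurements would leave the register maximally mixed and uncorrelated with the modes and the record. The plant would then undergo (22) with $\xi'$ in place of $\xi$.

To apply Theorem 3, insert the projection $Q$ after each instrument. In a purified description of any run, let $\Phi$ be the final vector, and let $\Phi'$ be the subnormalized final vector with these insertions. Let $\Phi_t$ and $\Phi_t'$ be the corresponding vectors just before the point of the $t$-th insertion. Telescoping in the two possible orders gives

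$$\|\Phi-\Phi'\|\le\sum_t\|(I-Q)\Phi_t\|, \tag{25}$$

$$\|\Phi-\Phi'\|\le\sum_t\|(I-Q)\Phi'_t\|\le\sqrt{n(1-\|\Phi'\|^2)}. \tag{26}$$

Write $\rho$ and $\sigma$ for the actual and ideal outputs, and $\rho'$ and $\sigma'$ for their subnormalized versions with the insertions. Write $\sigma''$ for the subnormalized output with an ideal core. We make three comparisons.

First, $\|(I-Q)\Phi_t\|^2\le\mathcal E/r$ in the ideal run. Thus (25) gives $\operatorname{dist}(\sigma,\sigma')\le\delta$.

Second, a unit vector $\psi$ in the range of $Q$ satisfies $\|z_p\psi\|^2\le4r+2$. Hence

$$\|(e^{i\xi z_p}-e^{i\xi'z_p})\psi\|\le|\xi-\xi'|\sqrt{4r+2},$$

also in the presence of a reference system. Replacing one stage at a time and using (24) gives $\operatorname{dist}(\sigma',\sigma'')\le\delta$.

Third, with the insertions, the modes and the register lie in a space of dimension $d$ whenever the core is connected. After each instrument is completed by an abort outcome, they perform an experiment of dimension $d$ with $2n$ stages on the core. The last coupling to the plant is applied to the output of that experiment and cannot increase distance. Therefore $\operatorname{dist}(\sigma'',\rho')\le\delta$.

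It follows that $\operatorname{dist}(\sigma,\rho')\le3\delta$, and so $\operatorname{tr}\rho'\ge1-6\delta$. Applying (26) to the actual run, we conclude that

$$\operatorname{dist}(\rho,\sigma)\le3\delta+\sqrt{6n\delta}\le\epsilon.$$

The numbers $r$, $k$ and $1/\delta$ are polynomially bounded in $n\mathcal E/\epsilon$. We have therefore proved the following.

**Theorem 5.** *Consider $n$ measurements (22) of the position or momentum of a one mode plant.*

*(a) For $0<\epsilon<1$ and $\mathcal E\ge1$, there is a closed observer with a pure initial state and $O(\mu\log(2n\mathcal E/\epsilon))$ qubits whose error is at most $\epsilon$ in every experiment with $\mu$ modes and energy at most $\mathcal E$.*

*(b) Every linear observer of the above form with fewer than $n/2$ modes has error greater than $0.33$ in some experiment with two modes and energy at most $3n$.*

In particular, three connections suffice to distinguish the one mode observer of [1] from the measurement (22).

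## VII. Conclusions

For a plant of fixed finite dimension, a closed observer which is never reset can reproduce the effect of $n$ measurements with $\log_2n+O(\log\log n)$ qubits. This holds under arbitrary classical memory and feedback, and it is optimal for $d\ge4$ and a fixed error below $1/2$. For pure initial states, the optimal number of levels has order exactly $n\log n$.

Several questions remain open. The optimal dependence on $d$ has not been determined, and a factor $\log^2n$ separates the bounds for mixed initial states. Theorem 3(b) gives no bound on the connection times. When every stage must be identical, the least number of levels for a pure initial state lies between the orders $n\log n$ and $n^2\log n$. It would also be useful to replace the random choice of the observer by an explicit construction with local interactions.
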